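# Inference in Power Series Regression When No Specification Is Undersmoothed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Series confidence intervals are usually justified by assuming that at least one fitted specification has negligible bias. This paper shows that, for polynomial regression on a scalar regressor, a search over degrees can give valid inference at an endpoint of the support even when every specification is badly biased. I first prove two finite-sample endpoint results that hold for every design. Each local polynomial estimator with an exponential kernel is a convex combination of global polynomial estimators, and a block of consecutive degrees has a convex combination with explicitly localized weights. I then study the interval of Kang (2017) that spans the individual intervals for all degrees between a fixed fraction of $\bar K$ and $\bar K$. Assume a design density bounded above and away from zero, continuity and moment conditions, and $\bar K^2\log^2 n/n\to0$. The interval is then asymptotically valid, uniformly over each Hölder ball of order $s$, if and only if $\bar K/n^{1/(4s+2)}\to\infty$ at an endpoint, and if and only if $\bar K/n^{1/(2s+1)}\to\infty$ in the interior. Both conditions say that the standard errors are of larger order than the minimax rate. In contrast, for a uniform design and $s>1$, all endpoint t-statistics up to any degree $o(n^{1/(2s+2)})$ can diverge together, so no rule that selects a single degree can do the same.

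*Keywords:* Power series regression, Specification search, Undersmoothing, Regression discontinuity, Orthogonal polynomials.

*JEL classification:* C12, C14.

## 1 Introduction

Consider the regression model

$$y_i=g(x_i)+\varepsilon_i,\qquad E(\varepsilon_i|x_i)=0,\qquad i=1,\dots,n,\tag{1.1}$$

with a scalar regressor $x_i\in[0,1]$. The parameter of interest is $\theta_0=g(x)$. A researcher fits polynomials of several degrees $K$ by least squares and reports a table of estimates $\hat\theta_K$ and standard errors. The endpoint $x=0$ is a leading case, since it describes each side of a regression discontinuity design.

Kang (2017) turns such a table into a confidence set. He inverts the smallest absolute t-statistic, using a critical value below the normal one. This gives a union of intervals, which he reports through its lowest and highest points. He proves correct coverage when every specification is undersmoothed, and otherwise bounds the distortion by the smallest standardized bias in the table. That bound is empty when all the biases are large.

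The starting point of this paper is that the reported interval misses $\theta_0$ only when all the estimates lie on the same side of it. Its coverage therefore depends on whether the biases can share a sign. I show that at an endpoint they cannot, unless one of them is as small as the bias of a local estimator. There are three main results.

First, for every design, the endpoint estimates of different degrees bracket local estimators. A local polynomial estimator with an exponential kernel, of any order and bandwidth, is exactly a convex combination of global polynomial estimators (Theorem 3.1). A block of consecutive degrees also has a convex combination whose weights decay at a prescribed polynomial rate away from the endpoint (Theorem 3.2).

Second, under the regularity conditions of Section 2, I find exactly how large the largest degree $\bar K$ must be for Kang's interval to be valid uniformly over Hölder balls of order $s$ (Theorem 4.1). The standard errors must be of larger order than the minimax rate $n^{-s/(2s+1)}$, and nothing more is needed. His reduced critical value can be kept. At an endpoint it is enough that $g$ have a Taylor approximation at that point; it may jump elsewhere.

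Third, choosing one degree well cannot achieve this. With a uniform design and $s>1$, there are functions in any Hölder ball for which all endpoint t-statistics up to degree $o(n^{1/(2s+2)})$ diverge (Theorem 5.1).

For $s>1$, the following table gives the rate that $\bar K$ must exceed.

| | Endpoint | Interior |
|---|---|---|
| Undersmoothing condition of Kang (2017), with his bounds for power series | $n^{1/(2s)}$ | $n^{1/(2s-1)}$ |
| Union of the intervals, with a positive critical value | $n^{1/(2s+2)}$ | $n^{1/(2s+1)}$ |
| Interval spanning the union | $n^{1/(4s+2)}$ | $n^{1/(2s+1)}$ |

The endpoint entry of the second row is sharp for the uniform design. The other three new entries are sharp for every design allowed here. At an endpoint with $s=2$, the required degree falls from $n^{1/4}$ to $n^{1/10}$, and the corresponding standard error falls from $n^{-1/4}$ to $n^{-2/5}$.

### 1.1 Related literature

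Newey (1997), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) develop inference for one undersmoothed series estimator. For power series their bias bounds carry a growing Lebesgue factor. Kang (2021) allows a data-dependent number of terms, provided that the selected one is undersmoothed. Cattaneo, Farrell and Feng (2020) give bias corrections for partitioning-based bases, which exclude global polynomials.

Comparing polynomial degrees is a common robustness check in regression discontinuity work (Lee and Lemieux (2010)). Gelman and Imbens (2019) argue against high degrees because of erratic weights and poor coverage. Theorem 5.1 supports their objection for any single degree, while Theorem 4.1 shows that the range of estimates still supports valid inference. The benchmarks for optimal length are Low (1997) and Armstrong and Kolesár (2018). The closest precedent I know for Theorem 3.1 is Leamer and Chamberlain (1976), who write ridge estimators as averages of all subset regressions.

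Several tools come from approximation theory. The interior result rests on Freud's (1952) strong summability argument. Averaging over degrees is classical, and a recent preprint (arXiv:2612.22499) uses it to avoid the Lebesgue constant of least squares under a uniform design. Petrushev and Xu (2005) show that smooth averages are localized for Jacobi weights, and Mhaskar and Prestin (2009) construct localized kernels for more general systems. The new feature of Theorem 3.2 is that it gives localization by *nonnegative* averaging weights for an *arbitrary* design, including an empirical one. Its proof combines the birth-and-death structure of Karlin and McGregor (1957) with an iteration in the spirit of Sturm's oscillation theorem (see Bérard and Helffer (2020)). Theorem 3.1 uses Christoffel's linear modification of a weight (Szegő (1975)).

Section 2 sets up the problem and Section 3 gives the finite-sample results. Section 4 treats coverage, and Section 5 treats the selection of a single degree. Section 6 concludes. Proofs are in Appendix A.

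### 1.2 Notation

Write $\langle a,b\rangle=n^{-1}\sum_i a(x_i)b(x_i)$ and $\|a\|^2=\langle a,a\rangle$. The same notation applies to vectors such as $y$ and $\varepsilon$, and products are taken pointwise. The Lebesgue $L^2$ norm and the supremum norm on $[0,1]$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letter $u$ is the argument of a function, and $\mathcal P_K$ is the space of polynomials of degree at most $K$. I write $a\wedge b$ and $a\vee b$ for the minimum and maximum. Constants $C$ do not depend on $n$ and may change between occurrences.

## 2 Model framework and estimation

By symmetry, take $x\in[0,1)$. Suppose the design has $N+1$ distinct points. Let $p_0,\dots,p_N$ be the polynomials orthonormal for $\langle\cdot,\cdot\rangle$, where the leading coefficient of $p_k$ has sign $(-1)^k$. Their zeros lie strictly between the extreme design points, so $p_k(0)>0$. Define

$$D_K(u)=\sum_{k=0}^Kp_k(x)p_k(u),\qquad t_K=\|D_K\|^2=\sum_{k=0}^Kp_k(x)^2,\qquad b_K(F)=\langle D_K,F\rangle .$$

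Let $H_K$ be the least squares projection onto $\mathcal P_K$. The series estimator, its heteroskedasticity-robust standard error and the t-statistic are

$$\hat\theta_K=(H_Ky)(x)=b_K(y),\qquad \mathrm{se}_K=\frac{\|D_K\,(y-H_Ky)\|}{\sqrt n},\qquad T_n(K,\theta)=\frac{\hat\theta_K-\theta}{\mathrm{se}_K}.$$

Note that $b_K(P)=P(x)$ for $P\in\mathcal P_K$. For a set of degrees $\mathcal K_n$ and a critical value $c\ge0$, define

$$CS_n(c)=\Big\{\theta:\min_{K\in\mathcal K_n}|T_n(K,\theta)|\le c\Big\},$$

$$CI_n(c)=\Big[\min_{K\in\mathcal K_n}(\hat\theta_K-c\,\mathrm{se}_K),\ \max_{K\in\mathcal K_n}(\hat\theta_K+c\,\mathrm{se}_K)\Big].$$

These are the two forms of the confidence set in Kang (2017, equation (5.1)). His Remark 5.1 notes that they differ when the union is disconnected.

**Assumption 2.1.** *(Regularity conditions)*

*(i) The pairs $(x_i,\varepsilon_i)$ are i.i.d., with a law that does not depend on $n$ or $g$.*

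*(ii) $x_i$ has a density $f$ on $[0,1]$ that is bounded, bounded away from zero, and continuous at $x$.*

*(iii) $E(\varepsilon_i^4|x_i)$ is bounded, and $\sigma^2(u)=E(\varepsilon_i^2|x_i=u)$ is bounded away from zero and continuous at $x$.*

**Assumption 2.2.** *(Set of degrees) $\mathcal K_n$ consists of all integers in $[\underline\tau\bar K,\bar K]$, where $\underline\tau\in(0,1)$ is fixed, $\bar K\to\infty$ through integers, and $\bar K^2\log^2n/n\to0$.*

Set $\eta=1$ if $x=0$ and $\eta=1/2$ if $0<x<1$. The standard deviation of $\hat\theta_K$ is of order $K^\eta/\sqrt n$. For a standard Brownian motion $W$, let $\mathbb T(\tau)=W(\tau^{2\eta})/\tau^\eta$. For $\alpha\in(0,1)$, Kang's asymptotic critical value is

$$c^{\inf}_{1-\alpha}=\min\Big\{c\ge0:\ P\Big(\min_{\underline\tau\le\tau\le1}|\mathbb T(\tau)|\le c\Big)\ge1-\alpha\Big\}.$$

It is at most the normal critical value $z_{1-\alpha/2}$. By the arcsine law, it is positive exactly when $\underline\tau^\eta>\sin(\pi\alpha/2)$.

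For $s>0$, let $m=\lceil s\rceil-1$. The Hölder ball $\Sigma(s,M)$ consists of the functions with $|g^{(m)}(u)-g^{(m)}(u')|\le M|u-u'|^{s-m}$ on $[0,1]$. The Taylor class $\mathcal T(s,M)$ of Sacks and Ylvisaker (1978) consists of the measurable functions with $|g(u)-P(u)|\le Mu^s$ on $[0,1]$ for some $P\in\mathcal P_m$. It contains $\Sigma(s,M)$ and imposes no continuity away from zero.

## 3 Finite-sample structure of the search

This section does not use Assumptions 2.1 and 2.2. The design points in $[0,1]$ and the responses are arbitrary.

### 3.1 Local estimators as averages of global estimators

For a weight function $w$ that is positive at the design points, let $\hat\theta^w_q$ be the value at zero of the minimizer of $\sum_iw(x_i)(y_i-P(x_i))^2$ over $P\in\mathcal P_q$. This is the local polynomial estimator of order $q$ with kernel $w$.

**Theorem 3.1.** *Let $x=0$ and $0\le q\le N$.*

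*1. Let $w(u)=\prod_{j=1}^J(1-\beta_ju)$, where $\beta_j>0$ and each factor is positive at all design points. There are weights $\lambda_K\ge0$, summing to one and not depending on $y$, such that*

$$\hat\theta_q^w=\sum_{K=q}^{(q+J)\wedge N}\lambda_K\hat\theta_K .$$

*2. For $w(u)=e^{-u/h}$ with any $h>0$, the same holds with the sum over $q\le K\le N$.*

*Both statements also hold for estimators of the $\nu$th derivative at zero, $\nu\le q$, with weights that depend on $\nu$.*

For example, when the design moments are those of the uniform law, the local linear estimator with triangular kernel $1-u$ equals $\frac35\hat\theta_1+\frac25\hat\theta_2$.

**Remark 3.1 (Degrees and bandwidths).** If the estimates of degrees $q,\dots,q+J$ lie in an interval, then so does the order-$q$ estimate for every kernel in part 1. For these kernels, robustness to the degree implies robustness to the bandwidth.

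### 3.2 Localization within a block of degrees

The kernel $(1-u)^J$ has a bandwidth of order $1/J$. The variance of $\hat\theta_K$ at an endpoint corresponds to the much smaller bandwidth $K^{-2}$. The next theorem reaches that scale using only one block of degrees.

**Theorem 3.2.** *Let $x=0$. Let $r,\ell\ge1$ and $K_0\ge0$ be integers with $K_1=K_0+7^r\ell\le N$, and put*

$$\kappa=\frac{t_{K_1}}{\min_{K_0\le K\le K_1-\ell}(t_{K+\ell}-t_K)},\qquad h=\frac{4\kappa}{\ell^2}.$$

*There are weights $\lambda_{K_0},\dots,\lambda_{K_1}\ge0$, summing to one and depending only on the design, such that $L=\sum_K\lambda_KD_K$ satisfies*

$$\big\|(1\vee u/h)^r\,L\big\|^2\le2\,t_{K_1}.\tag{3.1}$$

The averaged estimator is $\sum_K\lambda_K\hat\theta_K=\langle L,y\rangle$. By (3.1), its weights decay like $(h/u)^r$ in mean square beyond distance $h$ from the endpoint. The constant $\kappa$ is a ratio of homoskedastic variances and is observable. Under the assumptions of Section 2, it stays bounded for blocks in $\mathcal K_n$ with $\ell$ proportional to $\bar K$, and then $h$ is of order $\bar K^{-2}$. The weights can be computed by minimizing the left side of (3.1), which is a quadratic program.

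At a general point I use the following finite-sample form of Freud's (1952) inequality.

**Lemma 3.1.** *For any $x$, let $\ell\ge1$, $K_1=K_0+\ell\le N$ and $h=2/\ell$. For every function $F$,*

$$\frac1\ell\sum_{K=K_0}^{K_1-1}|b_K(F)|\le\sqrt{2t_{K_1}}\,\Big\|\frac{F}{1\vee|u-x|/h}\Big\| .$$

## 4 Confidence interval

Let $\mathcal G(s,M)=\mathcal T(s,M)$ if $x=0$, and $\mathcal G(s,M)=\Sigma(s,M)$ if $0<x<1$. The rate condition is

$$\bar K^{2\eta}/n^{1/(2s+1)}\to\infty .\tag{4.1}$$

Equivalently, $\bar K^\eta/\sqrt n$ is of larger order than $n^{-s/(2s+1)}$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $s>0$.*

*1. If (4.1) holds, then for every $M>0$,*

$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal G(s,M)}P_g\big(\theta_0\in CI_n(c^{\inf}_{1-\alpha})\big)\ge1-\alpha .$$

*If also $c^{\inf}_{1-\alpha}>0$, the infimum converges to exactly $1-\alpha$.*

*2. If (4.1) fails, then for every $c\ge0$ and $\delta>0$ there is an $M$ with*

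$$\liminf_{n\to\infty}\ \inf_{g\in\Sigma(s,M)}P_g\big(\theta_0\in CI_n(c)\big)\le\delta .$$

*3. If $g$ is within $O(n^{-1/2})$ in supremum norm of a polynomial of degree at most $\underline\tau\bar K$, then $CI_n(c)$ has length $O_p(\bar K^\eta/\sqrt n)$ for every fixed $c$.*

By Low's (1997) argument, an interval that is uniformly valid over $\Sigma(s,M)$ under Gaussian errors has expected length at least of order $n^{-s/(2s+1)}$, even at $g=0$. Parts 1 and 3 show that $CI_n$ comes within any diverging factor of this rate, in probability, at sufficiently smooth functions. At rougher functions it can be longer, because it keeps its coverage by widening when the estimates disagree.

The union $CS_n$ covers $\theta_0$ only if some individual interval does. At an endpoint it needs higher degrees.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold with $c^{\inf}_{1-\alpha}>0$. Let $s>1$ if $x=0$, and $s>0$ otherwise. If $\bar K^{s+\eta}/\sqrt n\to\infty$, then for every $M>0$,*

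$$\liminf_{n\to\infty}\ \inf_{g\in\Sigma(s,M)}P_g\big(\theta_0\in CS_n(c^{\inf}_{1-\alpha})\big)\ge1-\alpha .$$

The average in Theorem 3.2 is also useful as an estimator.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold with $x=0$, and let $s,M>0$. There is a convex combination $\tilde\theta=\langle L,y\rangle$ of $\{\hat\theta_K:K\in\mathcal K_n\}$, with weights not depending on $y$, such that uniformly over $\mathcal T(s,M)$,*

$$\tilde\theta-\theta_0=O_p\big(\bar K^{-2s}+\bar K/\sqrt n\big).$$

*For $\bar K$ of order $n^{1/(4s+2)}$, this is the minimax rate $n^{-s/(2s+1)}$. Under (4.1), $\sqrt n(\tilde\theta-\theta_0)/\|\sigma L\|\xrightarrow{d}N(0,1)$ uniformly over $\mathcal T(s,M)$.*

**Remark 4.1 (Data-dependent ranges).** Adding degrees can only enlarge $CI_n(c)$. Hence $CI_n(z_{1-\alpha/2})$ is valid for any random set of degrees that, with probability tending to one, contains a range satisfying Assumption 2.2 and (4.1). An example is $[\hat K,2\hat K]$ when $\hat K/K_n^*\xrightarrow{p}1$ for a deterministic $K_n^*$ that meets the two rate conditions. At an endpoint with $s>1/2$, the usual mean-square optimal rate $K_n^*=n^{1/(2s+1)}$ meets them. Any rate between it and its square root, excluding the square root itself, also does.

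**Remark 4.2 (Regression discontinuity).** Suppose independent samples on the two sides of a cutoff each satisfy the endpoint conditions of Theorem 4.1.1. Span the conventional intervals for the jump over all pairs of degrees, using $z_{1-\alpha/2}$. Now average their endpoints with the products of the weights from Corollary 4.1. By convexity of norms and Lemmas A.1 and A.3(c), the averaged standard error is at least $1-o_p(1)$ times the conditional standard deviation of the averaged estimator. Corollary 4.1 then gives uniform asymptotic coverage of at least $1-\alpha$ for the jump.

## 5 Post model selection inference

One might expect the same result from the best degree in the range. The next theorem rules this out.

**Theorem 5.1.** *Let Assumption 2.1 hold with $f\equiv1$ and $x=0$. Let $s>1$, $M>0$ and $K_n=o(n^{1/(2s+2)})$. There are functions $g_n\in\Sigma(s,M)$ under which*

$$\min_{0\le K\le K_n}|T_n(K,\theta_0)|\xrightarrow{p}\infty .$$

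Suppose $\bar K$ grows faster than $n^{1/(4s+2)}$ and more slowly than $n^{1/(2s+2)}$, and take $K_n=\bar K$. Under $g_n$, every interval in the table misses $\theta_0$ with probability tending to one. The interval that spans them nevertheless has asymptotic coverage of at least $1-\alpha$.

**Corollary 5.1.** *In the setting of Theorem 5.1, let $\hat K$ be any data-dependent degree. Suppose that for some fixed $c$ the interval $\hat\theta_{\hat K}\pm c\,\mathrm{se}_{\hat K}$ has asymptotic coverage at least $1-\alpha$, uniformly over $\Sigma(s,M)$. Then $\liminf_nP_{g_n}(\hat K>K_n)\ge1-\alpha$. Moreover, with probability tending to one, every degree $K>K_n$ has conditional standard deviation $\|\sigma D_K\|/\sqrt n\ge K_n/(C\sqrt n)$.*

Thus selection cannot deliver standard deviations of smaller order than $n^{-s/(2s+2)}$ over the whole ball, even when $s$ and $M$ are known. Averaging gives a valid normal approximation at any order above $n^{-s/(2s+1)}$. For $s=2$ these rates are $n^{-1/3}$ and $n^{-2/5}$.

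## 6 Conclusion

At an endpoint, polynomial estimates of consecutive degrees bracket a local estimator, whatever the design. Under standard regularity conditions, this makes Kang's interval valid as soon as its standard errors are of larger order than the minimax rate, although no single degree need be undersmoothed.

The results are for one regressor and require consecutive degrees. They do not adapt the length of the interval to an unknown $s$, which Low (1997) shows to be impossible. The constants in Theorem 3.2 are large, so Theorem 3.1 is the informative statement for a table with only a few degrees. I do not know whether the endpoint results extend to several regressors with a general design.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\Lambda(P)=(-1)^\nu P^{(\nu)}(0)$, where $0\le\nu\le q$. Let $\mu$ be any system of positive weights on the observations, and let $\tilde\mu=(1-\beta u)\mu$, with $\beta>0$, also be positive. Denote the corresponding fits of degree $k$ by $\hat g_k$ and $\tilde g_k$.

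Let $Q_k$ and $\tilde Q_k$ be the orthogonal polynomials for $\mu$ and $\tilde\mu$ with leading term $(-u)^k$. Each has the form $\prod_j(z_j-u)$ with all $z_j>0$. Hence $\Lambda(Q_k)>0$ and $\Lambda(\tilde Q_k)>0$ for $\nu\le k\le N$.

Suppose $q<N$. Since $Q_{q+1}$ is $\mu$-orthogonal to $\mathcal P_q$, it is $\tilde\mu$-orthogonal to $\mathcal P_{q-1}$. Therefore

$$Q_{q+1}=\tilde Q_{q+1}+d\,\tilde Q_q,\qquad d=\frac{\int Q_{q+1}(1-\beta u)\tilde Q_q\,d\mu}{\int\tilde Q_q^2\,d\tilde\mu}=\frac{\beta\int Q_{q+1}^2\,d\mu}{\int\tilde Q_q^2\,d\tilde\mu}>0 .$$

Write $\hat g_{q+1}=\hat g_q+aQ_{q+1}$. The residual $y-\hat g_{q+1}$ is $\mu$-orthogonal to $\mathcal P_{q+1}$, so it is $\tilde\mu$-orthogonal to $\mathcal P_q$. Projecting $y$ onto $\mathcal P_q$ under $\tilde\mu$ thus gives $\tilde g_q=\hat g_q+ad\,\tilde Q_q$. It follows that

$$\Lambda(\tilde g_q)=(1-\lambda)\Lambda(\hat g_q)+\lambda\Lambda(\hat g_{q+1}),\qquad \lambda=\frac{d\,\Lambda(\tilde Q_q)}{\Lambda(\tilde Q_{q+1})+d\,\Lambda(\tilde Q_q)}\in(0,1),$$

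and $\lambda$ does not depend on $y$. If $q=N$, both fits interpolate the mean responses at the distinct design points, so they coincide.

Removing the factors of $w$ one at a time proves part 1. For part 2, apply part 1 to $(1-u/(hJ))^J$ and let $J\to\infty$. The weighted fit is continuous in positive weights, and the vectors $(\lambda_q,\dots,\lambda_N)$ have a convergent subsequence. *Q.E.D.*

### A.2 Proofs of Theorem 3.2 and Lemma 3.1

With our sign convention, the Christoffel–Darboux formula for $K<N$ is

$$(u-x)D_K(u)=a_{K+1}\{p_{K+1}(x)p_K(u)-p_K(x)p_{K+1}(u)\},\tag{A.1}$$

where $a_{K+1}=-\langle up_K,p_{K+1}\rangle\in(0,1]$.

**Proof of Theorem 3.2.** *Step 1: a second difference identity.* For a function $\varphi$, put

$$\Delta_K=\frac{\langle p_K,\varphi\rangle}{p_K(0)},\qquad m_K=\frac1{a_{K+1}p_K(0)p_{K+1}(0)}>0 .$$

The definition of $b_K$ and (A.1) give

$$b_K(\varphi)-b_{K-1}(\varphi)=(t_K-t_{K-1})\Delta_K,\qquad \Delta_K-\Delta_{K+1}=m_K\,b_K(u\varphi).\tag{A.2}$$

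Thus $b_K(\varphi)$ is concave as a function of $t_K$ wherever $b_K(u\varphi)>0$. By Cauchy–Schwarz, $\sum_{K<K_1}m_K^{-1}\le t_{K_1}$. A second application shows that the sum of any $\ell$ or more of the numbers $m_K$, $K<K_1$, is at least $\ell^2/t_{K_1}$.

*Step 2: dividing by $u$ magnifies a run of one sign.* Let $B\ge\ell$ be an integer and $j_i=j_0+iB$, with $K_0\le j_0$ and $j_7\le K_1$. Suppose $b_K(u\varphi)$ has constant sign and absolute value at least $\epsilon>0$ on $[j_0,j_7]$. I claim that on some block $[j_i,j_{i+1}]$, $b_K(\varphi)$ has constant sign and absolute value at least $\epsilon/h$.

We may assume that the sign is positive. By (A.2), $\Delta_K$ decreases on $[j_0,j_7]$, and

$$\Delta_{j_3}-\Delta_{j_4}\ge\epsilon\ell^2/t_{K_1}=:2\delta .$$

Hence $\Delta_{j_3}\ge\delta$ or $\Delta_{j_4}\le-\delta$.

In the first case, $\Delta_K\ge\delta$ on $[j_0,j_3]$. So $b_K(\varphi)$ increases there, and

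$$b_{j_2}(\varphi)-b_{j_1}(\varphi)\ge\delta(t_{j_2}-t_{j_1})\ge\delta t_{K_1}/\kappa=2\epsilon/h .$$

Therefore $b_K(\varphi)\le-\epsilon/h$ throughout $[j_0,j_1]$, or $b_K(\varphi)\ge\epsilon/h$ throughout $[j_2,j_3]$.

In the second case, $b_K(\varphi)$ decreases on $[j_4,j_7]$ and falls by at least $2\epsilon/h$ between $j_5$ and $j_6$. The claim then holds on $[j_4,j_5]$ or on $[j_6,j_7]$.

*Step 3: iteration.* Suppose $\epsilon=\min_{K_0\le K\le K_1}b_K(u^r\varphi)>0$. Apply Step 2 successively with $B=7^{r-1}\ell,\dots,7\ell,\ell$. This produces a degree $K$ with $|b_K(\varphi)|\ge\epsilon/h^r$. Since $|b_K(\varphi)|\le\sqrt{t_{K_1}}\|\varphi\|$,

$$\min_{K_0\le K\le K_1}b_K(u^r\varphi)\le h^r\sqrt{t_{K_1}}\,\|\varphi\| .$$

This inequality is trivial when the minimum is not positive.

Let $\omega=(1\vee u/h)^r$. Write an arbitrary function as $F=F1\{u\le h\}+u^r\varphi$, where $\varphi=Fu^{-r}1\{u>h\}$. Bounding the first part by Cauchy–Schwarz gives

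$$\min_{K_0\le K\le K_1}b_K(F)\le\sqrt{t_{K_1}}\big(\|F1\{u\le h\}\|+h^r\|\varphi\|\big)\le\sqrt{2t_{K_1}}\,\|F/\omega\| .\tag{A.3}$$

*Step 4: the weights.* Let $L$ minimize $\|\omega L\|$ over the convex hull of $D_{K_0},\dots,D_{K_1}$. The first-order condition is $\langle D_K,\omega^2L\rangle\ge\|\omega L\|^2$ for every $K$ in the block. Taking $F=\omega^2L$ in (A.3) yields $\|\omega L\|^2\le\sqrt{2t_{K_1}}\|\omega L\|$, which is (3.1). *Q.E.D.*

**Proof of Lemma 3.1.** By (A.1), Cauchy–Schwarz and Bessel's inequality,

$$\sum_{K=K_0}^{K_1-1}|b_K((u-x)\varphi)|\le\sum_{K=K_0}^{K_1-1}\big(|p_{K+1}(x)\langle p_K,\varphi\rangle|+|p_K(x)\langle p_{K+1},\varphi\rangle|\big)\le2\sqrt{t_{K_1}}\|\varphi\| .$$

Divide by $\ell$, write $F=F1\{|u-x|\le h\}+(u-x)\varphi$, and argue as in (A.3). *Q.E.D.*

### A.3 Auxiliary lemmas

Assumptions 2.1 and 2.2 hold throughout this subsection. Let $P_k$ be the Legendre polynomial with $P_k(1)=1$, so that the functions $\sqrt{2k+1}P_k(1-2u)$ are orthonormal on $[0,1]$. Let $D_K^0$ and $t_K^0$ be the corresponding versions of $D_K$ and $t_K$. Classical results (Szegő (1975)) give $|P_k|\le1$ on $[-1,1]$, and show that $t_K^0/K^{2\eta}$ has a finite positive limit.

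Apply the matrix Bernstein inequality (Tropp (2015, Theorem 6.1.1)) to the Gram matrix in this basis. For degree $d$, the norm of each summand and the variance parameter are at most $Cd^2/n$. Hence, for any bounded function $a$, if $d\to\infty$ and $d^2\log d/n\to0$,

$$\sup_{P,Q\in\mathcal P_d\setminus\{0\}}\frac{|\langle aP,Q\rangle-\int aPQf\,du|}{\|P\|_2\|Q\|_2}=O_p\Big(d\sqrt{\log d/n}\Big).\tag{A.4}$$

In particular, with probability tending to one, for all $P\in\mathcal P_d$,

$$C^{-1}\|P\|_2\le\|P\|\le C\|P\|_2,\qquad \|P\|_\infty\le Cd\|P\|,\qquad \Big\|\sum_{k\le d}p_k^2\Big\|_\infty\le Cd^2 .\tag{A.5}$$

I work on this event below.

**Lemma A.1.** *There is a $\gamma>0$ such that, uniformly over $K,K'\in\mathcal K_n$,*

$$t_K=\gamma K^{2\eta}+o_p(\bar K^{2\eta}),\qquad\langle\sigma^2D_K,D_{K'}\rangle=\sigma^2(x)t_{K\wedge K'}+o_p(\bar K^{2\eta}).$$

*Proof.* By (A.1) for Lebesgue measure, $\int(u-x)^2(D_K^0)^2du\le t^0_{K+1}-t^0_{K-1}=o(t_K^0)$. The probability densities $(D_K^0)^2/t_K^0$ therefore concentrate at $x$.

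Put $U_K=D_K-D_K^0/f(x)$. Since $\langle D_K,U_K\rangle=U_K(x)=\int D_K^0U_K\,du$, (A.4) gives

$$\|U_K\|^2=\int D_K^0U_K\Big(1-\frac f{f(x)}\Big)du+o_p(1)\sqrt{t_K^0}\,\|U_K\|_2 .$$

By Cauchy–Schwarz and continuity of $f$ at $x$, the integral is $o(1)\sqrt{t_K^0}\|U_K\|_2$. By (A.5), $\|U_K\|=o_p(\bar K^\eta)$ uniformly in $K$.

Using (A.4) again, for any bounded $a$ that is continuous at $x$,

$$\langle a,D_K^2\rangle=a(x)t_K^0/f(x)+o_p(\bar K^{2\eta}).$$

Take $a=1$ for the first claim. For the second, take $a=|\sigma^2-\sigma^2(x)|$, and use Cauchy–Schwarz and $\langle D_K,D_{K'}\rangle=t_{K\wedge K'}$. *Q.E.D.*

The next lemma is the bisection inequality of Móricz (1976), stated for a normed space with norm $|\cdot|$.

**Lemma A.2.** *Let $t_j\le\dots\le t_l$, and suppose $E|X_k-X_{k'}|^4\le A(t_k-t_{k'})^2$ for all $k,k'$. Then $E\max_{j\le k\le l}|X_k-X_j|^4\le C_0A(t_l-t_j)^2$, where $C_0=(1-2^{-1/4})^{-4}$.*

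*Proof.* Use induction on $l-j$. We may assume $T=t_l-t_j>0$. Let $i$ be the first index with $t_i-t_j>T/2$. Let $M_1$ and $M_2$ be the corresponding maxima for the blocks $[j,i-1]$ and $[i,l]$. The overall maximum is at most $|X_i-X_j|+M_1\vee M_2$, and $E(M_1\vee M_2)^4\le2C_0A(T/2)^2$ by induction. Minkowski's inequality and the identity $1+(C_0/2)^{1/4}=C_0^{1/4}$ finish the proof. *Q.E.D.*

Let $v=\gamma\sigma^2(x)$, $S_K=\sqrt n\,b_K(\varepsilon)$, and $Z_n(\tau)=S_{\lceil\tau\bar K\rceil}/(\sqrt v\bar K^\eta)$.

**Lemma A.3.**

*(a) $Z_n(\tau)$ converges weakly to $W(\tau^{2\eta})$ in $\ell^\infty[\underline\tau,1]$.*

*(b) $\max_{K\le\bar K}|S_K|$ and $\max_{K\le\bar K}\|D_K\varepsilon\|$ are $O_p(\bar K^\eta)$, and $\max_{K\le\bar K}\|D_K\,H_K\varepsilon\|=o_p(\bar K^\eta)$.*

*(c) For every $\delta>0$, with the supremum over all regression functions,*

$$\sup_gP_g\big(\sqrt n\,\mathrm{se}_K<(1-\delta)\sqrt vK^\eta\text{ for some }K\in\mathcal K_n\big)\to0 .$$

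*If $g=0$, then $\sqrt n\,\mathrm{se}_K/(\sqrt vK^\eta)\xrightarrow{p}1$ uniformly over $\mathcal K_n$.*

*Proof.* Condition on the design, and let $D_{-1}=0$ and $t_{-1}=0$. We have $\|D_K-D_{K'}\|^2=|t_K-t_{K'}|$. Independence and bounded fourth moments therefore give

$$E(S_K-S_{K'})^4+E\|(D_K-D_{K'})\varepsilon\|^4\le C(t_K-t_{K'})^2 .$$

Lemmas A.1 and A.2 now give the first two bounds in (b).

Divide $[\underline\tau,1]$ into $J$ equal cells. By the same lemmas, the fourth moments of the oscillations of $S_K/\bar K^\eta$ within cells sum to at most $C/J+o_p(1)$. The same holds for $\|D_K\varepsilon\|/\bar K^\eta$. Both processes are thus asymptotically equicontinuous.

By (A.5),

$$n^{-2}\sum_iD_K(x_i)^4\le C\bar K^2t_K^2/n=o(t_K^2).\tag{A.6}$$

This is Lyapunov's condition, and Lemma A.1 identifies the covariances, so (a) follows. Chebyshev's inequality, (A.6) and equicontinuity also give $\|D_K\varepsilon\|^2=vK^{2\eta}+o_p(\bar K^{2\eta})$ uniformly over $\mathcal K_n$.

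Next apply Lemma A.2 with the design point $x_i$ in place of $x$. By (A.5), $E\max_{K\le\bar K}(H_K\varepsilon)(x_i)^2\le C\bar K^2/n$. The Rademacher–Menshov inequality for partial sums of an orthonormal expansion states that $\|\max_{K\le\bar K}|D_K|\,\|^2\le Ct_{\bar K}\log^2(\bar K+2)$. Together these give

$$E\max_{K\le\bar K}\|D_K\,H_K\varepsilon\|^2\le Ct_{\bar K}\bar K^2\log^2(\bar K+2)/n=o(t_{\bar K}).$$

This completes (b), and proves (c) for $g=0$.

For general $g$, put $R_K=g-H_Kg$, which depends only on $g$ and the design. Then

$$\sqrt n\,\mathrm{se}_K\ge\|D_K(\varepsilon+R_K)\|-\|D_K\,H_K\varepsilon\| .$$

Moreover, $\|D_K(\varepsilon+R_K)\|^2\ge n^{-1}\sum_i\xi_i$, where

$$\xi_i=D_K(x_i)^2\sigma^2(x_i)\,\frac{(\varepsilon_i+R_K(x_i))^2}{\sigma^2(x_i)+R_K(x_i)^2}.$$

These variables are independent and nonnegative. They satisfy $E\xi_i=D_K(x_i)^2\sigma^2(x_i)$ and $E\xi_i^2\le CD_K(x_i)^4$, with $C$ not depending on $g$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, Chernoff's bound and (A.6) give, for each $\delta'>0$,

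$$P\Big(n^{-1}\sum_i(\xi_i-E\xi_i)\le-\delta't_K\Big)\le\exp\Big(-\frac{(n\delta't_K)^2}{2\sum_iE\xi_i^2}\Big)\le\exp\Big(-\frac{\delta'^2n}{C\bar K^2}\Big).$$

The sum of these bounds over $\mathcal K_n$ tends to zero. Lemma A.1 and part (b) complete the proof. *Q.E.D.*

**Lemma A.4.** *Let $I\subset[\underline\tau,1]$ be a fixed interval of positive length, and let $\mathcal K_n(I)=\{K:K/\bar K\in I\}$.*

*(a) If $x=0$, there are convex weights on $\mathcal K_n(I)$, depending only on the design, with*

$$\sup_{g\in\mathcal T(s,M)}\Big|\sum_K\lambda_Kb_K(g)-g(0)\Big|=O_p(\bar K^{-2s}).$$

*(b) If $0<x<1$, or if $x=0$ and $s>1$, then*

$$\sup_{g\in\Sigma(s,M)}\ \min_{K\in\mathcal K_n(I)}|b_K(g)-g(x)|=O_p(\bar K^{-s}).$$

*Proof.* (a) Apply Theorem 3.2 to a block in $\mathcal K_n(I)$, with $r=\lceil s\rceil+1$ and $\ell/\bar K$ tending to a positive constant. By Lemma A.1, $h\le h_n:=C\bar K^{-2}$ with probability tending to one. Then (3.1) also holds with $h_n$ in place of $h$.

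Let $P$ be the polynomial in the definition of $\mathcal T(s,M)$. For large $n$, $\langle L,P\rangle=P(0)=g(0)$. Hence

$$|\langle L,g\rangle-g(0)|\le M\sqrt{2t_{\bar K}}\,\Big\|\frac{u^s}{(1\vee u/h_n)^r}\Big\|\le M\sqrt{2t_{\bar K}}\,h_n^s\,\Big\|\frac1{1\vee u/h_n}\Big\| .$$

The square of the last norm has expectation at most $Ch_n$, and $t_{\bar K}h_n=O_p(1)$. This proves (a).

(b) Apply Lemma 3.1 to a block in $\mathcal K_n(I)$ with $\ell$ proportional to $\bar K$, so that $h$ is of order $1/\bar K$. Timan's theorem (Timan (1963)) states that each $g\in\Sigma(s,M)$ has an approximant $P\in\mathcal P_{K_0}$ with

$$|g(u)-P(u)|\le C_sM\big(\sqrt{u(1-u)}/K_0+K_0^{-2}\big)^s=:\bar F(u).$$

Since $b_K(g)-g(x)=b_K(g-P)+P(x)-g(x)$, the quantity in (b) is at most

$$\bar F(x)+\sqrt{2t_{\bar K}}\,\big\|\bar F/(1\vee|u-x|/h)\big\| .$$

In the interior, the squared norm has expectation at most $C\bar K^{-2s}h$, and $t_{\bar K}=O_p(\bar K)$. At $x=0$ with $s>1$, its expectation is at most

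$$C\bar K^{-2s}h^2\int_0^1u^{s-2}du+C\bar K^{-4s}\le C\bar K^{-2s-2},$$

and $t_{\bar K}=O_p(\bar K^2)$. Both cases give the stated rate. *Q.E.D.*

### A.4 Proofs of the results in Section 4

**Proof of Theorem 4.1.** *Part 1.* Write $c=c^{\inf}_{1-\alpha}$, and divide $[\underline\tau,1]$ into equal closed cells $I_1,\dots,I_J$. By Lemma A.4, each cell carries convex weights whose averaged bias is $O_p(\bar K^{-2\eta s})$, uniformly over $\mathcal G(s,M)$. In the interior, these weights are the point mass at the minimizing degree. By (4.1), the averaged bias is $o_p(\bar K^\eta/\sqrt n)$.

If $CI_n(c)$ lies entirely above $\theta_0$, then $\hat\theta_K-\theta_0>c\,\mathrm{se}_K$ for every $K\in\mathcal K_n$. Average this inequality within each cell and apply Lemma A.3(c). An average is at most the maximum, so

$$\min_{j\le J}\ \sup_{\tau\in I_j}\{Z_n(\tau)-c\tau^\eta\}\ge-o_p(1),\tag{A.7}$$

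where the remainder is uniform in $g$. The left side does not depend on $g$. Let $n\to\infty$ using Lemma A.3(a), and then let $J\to\infty$ using continuity of $W$. The worst-case probability of this error has limit superior at most $P(\min\mathbb T\ge c)$. In the same way, the opposite error is bounded by $P(\max\mathbb T\le-c)$.

The variable $\min_\tau\{W(\tau^{2\eta})-c\tau^\eta\}$ is the sum of $W(\underline\tau^{2\eta})$ and an independent variable, so it has no atoms. The weak inequalities in the two bounds can therefore be made strict. By continuity of $\mathbb T$,

$$P(\min\mathbb T>c)+P(\max\mathbb T<-c)=P(\min|\mathbb T|>c)\le\alpha .$$

This proves the coverage bound.

If $c>0$, the last inequality is an equality, because $\min|\mathbb T|$ has no positive atoms. At $g=0$, Lemma A.3 shows that $T_n(\lceil\tau\bar K\rceil,\theta_0)$ converges weakly to $\mathbb T(\tau)$. The coverage at $g=0$ then tends to $1-\alpha$.

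*Part 3.* Write $g=P+F$, where $P$ has degree at most $\underline\tau\bar K$. For $K\in\mathcal K_n$, (A.5) gives

$$|\hat\theta_K-P(x)|\le|S_K|/\sqrt n+\sqrt{t_{\bar K}}\|F\|,$$

$$\sqrt n\,\mathrm{se}_K\le\|D_K\varepsilon\|+\|D_K\,H_K\varepsilon\|+\sqrt{t_{\bar K}}\big(\|F\|_\infty+C\bar K\|F\|\big).$$

By Lemmas A.1 and A.3(b), with probability tending to one,

$$\sup_{\theta\in CI_n(c)}|\theta-P(x)|\le\frac{\bar K^\eta}{\sqrt n}\big(X_n+C\sqrt n\|F\|+C\|F\|_\infty\big),\tag{A.8}$$

where $X_n=O_p(1)$ does not depend on $g$. Part 3 follows.

*Part 2.* Pass to a subsequence on which $\bar K^{\eta(2s+1)}/\sqrt n$ is bounded. Take a smooth function $\varphi$ supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. For $A\ge1$, set

$$g_n(u)=A\bar K^\eta n^{-1/2}\,\varphi\big(A^2\bar K^{2\eta}(u-x)\big).$$

Its Hölder constant is at most $CA^{1+2s}\bar K^{\eta(2s+1)}/\sqrt n$. So $g_n\in\Sigma(s,M)$ along the subsequence, for some $M$ depending on $A$.

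We have $\|g_n\|_\infty\to0$ and $nE\|g_n\|^2\le2\|f\|_\infty$. Apply (A.8) with $P=0$. Since $g_n(x)=A\bar K^\eta/\sqrt n$, coverage requires the term in parentheses in (A.8) to be at least $A$. That term is bounded in probability, with an asymptotic bound that does not depend on $A$. Choosing $A$ large proves part 2. *Q.E.D.*

**Proof of Theorem 4.2.** By Lemma A.4(b), each cell contains a degree whose bias is $O_p(\bar K^{-s})=o_p(\bar K^\eta/\sqrt n)$, uniformly over $\Sigma(s,M)$. If $\theta_0\notin CS_n(c)$, then $|\hat\theta_K-\theta_0|>c\,\mathrm{se}_K$ at each of these degrees. Hence (A.7) holds with $|Z_n|$ in place of $Z_n$. The same two limits bound the error probability by $P(\min|\mathbb T|\ge c)$. For $c=c^{\inf}_{1-\alpha}>0$, this equals $\alpha$. *Q.E.D.*

**Proof of Corollary 4.1.** Use the weights of Lemma A.4(a) with $I=[\underline\tau,1]$. The bias is uniformly $O_p(\bar K^{-2s})$. For the block used, $\langle L,D_{K_0}\rangle=t_{K_0}$, so $t_{K_0}\le\|L\|^2\le t_{\bar K}$. The conditional standard deviation $\|\sigma L\|/\sqrt n$ is therefore of exact order $\bar K/\sqrt n$, which gives the rate. Since $L\in\mathcal P_{\bar K}$, (A.5) gives Lyapunov's condition as in (A.6). Under (4.1) the bias is negligible relative to the standard deviation. *Q.E.D.*

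### A.5 Proofs of the results in Section 5

**Proof of Theorem 5.1.** Enlarging $K_n$ if necessary, assume $K_n\to\infty$.

*Step 1: prescribing the biases.* For a finite sequence $(e_k)$, let

$$G(u)=\sum_ke_k\{P_k(1-2u)-P_{k+1}(1-2u)\}.$$

Then $G(0)=0$, and the Lebesgue projection of $G$ onto $\mathcal P_K$ takes the value $e_K$ at zero. I choose $|e_k|\ge1$ for all $k\le K_n$, with signs that keep $G$ smooth.

Let $a=\lceil s\rceil$ and $B_l=(4a+2)2^l$ for $l\ge0$. The Rudin–Shapiro polynomial $R_l$ has degree $2^l-1$ and coefficients $\pm1$, and it satisfies $|R_l(z)|\le2^{(l+1)/2}$ for $|z|\le1$ (Rudin (1959)). Put $e_k=1$ for $k<B_0$. For $B_l\le k<2B_l$, define $e_k$ by

$$E_l(z):=\sum_{k=B_l}^{2B_l-1}e_kz^k=z^{B_l}(1+z)(1-z^2)^{2a}R_l(z^{4a+2}).$$

The polynomial $(1+z)(1-z^2)^{2a}$ has degree $4a+1$, and all its coefficients are nonzero integers. So every $e_k$ in the block is a nonzero integer. Use the blocks up to the first $l$ with $2B_l>K_n$. For large $n$, $G$ has degree at most $2K_n$.

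*Step 2: smoothness.* Let $G_l$ be the contribution of block $l$. Write $1-2u=\cos\phi$, with $0<\phi<\pi$, and $\zeta=\cos\phi+i\sin\phi\cos\psi$. Laplace's formula $P_k(\cos\phi)=\pi^{-1}\int_0^\pi\zeta^kd\psi$ gives

$$G_l(u)=\frac1\pi\int_0^\pi(1-\zeta)E_l(\zeta)\,d\psi=\frac1\pi\int_0^\pi\zeta^{B_l}(1-\zeta^2)^{2a+1}R_l(\zeta^{4a+2})\,d\psi .$$

Here $|\zeta|^2=1-\sin^2\phi\sin^2\psi$ and $|1-\zeta^2|\le2\sin\phi$. In addition,

$$\int_0^\pi|\zeta|^{B_l}d\psi\le\int_0^\pi e^{-B_l\sin^2\phi\sin^2\psi/2}\,d\psi\le\frac{C}{\sqrt{B_l}\,\sin\phi}.$$

Hence $|G_l(u)|\le C\sin^{2a}\phi$. Since $\sin^2\phi=4u(1-u)$, it follows that $G_l=\{u(1-u)\}^aV_l$ for a polynomial $V_l$ of degree at most $2B_l$ with $\|V_l\|_\infty\le C$.

Bernstein's inequality for higher derivatives gives $|V_l^{(j)}(u)|\le C_jB_l^j\{u(1-u)\}^{-j/2}\|V_l\|_\infty$. By Leibniz's rule, $\|G_l^{(j)}\|_\infty\le CB_l^j$ for $0\le j\le a$. Summing over the blocks,

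$$\|G\|_\infty\le C\log K_n,\qquad\|G^{(j)}\|_\infty\le CK_n^j\quad(1\le j\le a).$$

Because $s>1$, we have $m=a-1\ge1$. Therefore

$$|G^{(m)}(u)-G^{(m)}(u')|\le CK_n^m\big(1\wedge K_n|u-u'|\big)\le CK_n^s|u-u'|^{s-m}.$$

So $g_n=c_0K_n^{-s}G$ belongs to $\Sigma(s,M)$ for a small constant $c_0>0$, and $\theta_0=g_n(0)=0$.

*Step 3: the sample.* Let $\rho_K$ be $G$ minus its Lebesgue projection onto $\mathcal P_K$. Then $b_K(G)-e_K=\langle D_K,\rho_K\rangle$, while $\int D_K\rho_K\,du=0$. By (A.4) and (A.5) with $d=2K_n$,

$$\max_{K\le K_n}|b_K(G)-e_K|\le O_p\big(K_n\sqrt{\log K_n/n}\big)\,K_n\log K_n=o_p(1),$$

since $1/(2s+2)<1/4$. With probability tending to one, every bias $|b_K(g_n)|$, $K\le K_n$, is thus at least $c_0K_n^{-s}/2$.

By (A.5), $\|g_n-H_Kg_n\|_\infty\le CK_n\|g_n\|\le CK_n^{1-s}\log K_n\to0$. Lemma A.3(b), applied with $\bar K=K_n$, then gives

$$\max_{K\le K_n}\big(|S_K|+\sqrt n\,\mathrm{se}_K\big)=O_p(K_n).$$

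Since $\sqrt nK_n^{-s}/K_n\to\infty$, the smallest absolute t-statistic diverges in probability. *Q.E.D.*

**Proof of Corollary 5.1.** By Theorem 5.1, the probability under $g_n$ that the interval covers $\theta_0$ while $\hat K\le K_n$ tends to zero. This gives the first claim. For the second, $\|\sigma D_K\|^2\ge t_{K_n}\inf_u\sigma^2(u)$ for $K>K_n$. By (A.5) and the formula $t_K=\sup_{P\in\mathcal P_K}P(0)^2/\|P\|^2$, we have $t_{K_n}\ge t^0_{K_n}/C=(K_n+1)^2/C$ with probability tending to one. *Q.E.D.*
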